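\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\w}{\bm{w}}
\newcommand{\hw}{\hat{\bm{w}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ecell}{\epsilon^{\mathrm{cell}}}
\newcommand{\eintra}{\epsilon^{\mathrm{intra}}}
\newcommand{\einter}{\epsilon^{\mathrm{inter}}}

\begin{document}

\title{FedOC Revisited: A Short Proof and a Correction of the
Error Bound for Multi-Server FL with Overlapping Client Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedOC is a multi-server Federated Learning (FL) scheme in which clients
covered by two edge servers relay models between them. Its main theorem, due
to Ji \textit{et al.}, bounds the loss error by three explicit terms. We give
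a short, self-contained derivation of this bound with the same constants. The
idea is that FedOC and its reference algorithm are both approximate orbits of
one Lipschitz map, a round of FedAvg. One telescoping identity then gives two
of the terms, and the convexity of a ball gives the third. The theorem needs a
correction, because it is false as printed: its proof relies on two conditions
that its statement omits. We prove an inequality that needs neither condition
and implies the published bound when both hold. One-dimensional examples show
that neither can be removed from the published bound. In particular, FedOC can
converge to a suboptimal model even for a strictly convex logistic loss.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) trains a shared model by averaging
models that clients update on their own data~\cite{fedavg}. In a large
wireless network, contacting a cloud server (CS) in every round is slow, so
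much of the averaging is delegated to edge servers (ESs)~\cite{hfl}. Ji
\textit{et al.}~\cite{fedoc} proposed FedOC, in which neighboring ESs also
exchange models through relay overlapping clients (ROCs), and the CS
intervenes only once in $\kappa$ rounds.

The main theorem of~\cite{fedoc} concerns three cells. It splits the loss
error into terms for the heterogeneity between cells, the heterogeneity within
cells, and the disagreement between ESs. Its proof has three separate
components. The first is a recursion that compares each client with a
reference trajectory started at a different point. The second expands the ES
disagreement backward in time through two systems of signed coefficients. The
third is a divergence bound imported from~\cite{zhao}.

Our observation is that all three can be replaced by comparing each algorithm
with a round of FedAvg started at its own current model. Different data
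distributions are then compared only from a common starting point, and
different starting points only under a common map. The contributions are as
follows.
\begin{itemize}
\item We derive the three-term bound with the constants of~\cite{fedoc}.
Appendices A and B contain the whole argument. They use no result
of~\cite{fedoc} or~\cite{zhao}, and no coefficient recursion.
\item We show that the printed statement is false, so it cannot be proved
literally. Our Theorem~\ref{thm} gives the published inequality under the two
conditions on which its original proof relies, and gives a corrected
inequality without them.
\item We show that neither condition can be dropped, and we identify the
reweighted loss whose gradient FedOC drives to zero. The proof of
Theorem~\ref{thm} does not depend on this part.
\end{itemize}
Section II reviews earlier work. Sections III and IV recall the model and the
algorithm. Section V states the bound, Section VI works out the examples, and
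Section VII concludes.

\section{Related Works}

The closest earlier work besides~\cite{fedoc} is that of Zhao
\textit{et al.}~\cite{zhao}, who bound the distance between FedAvg and
centralized training in terms of label distributions. Our Lemma~\ref{lem} is
essentially the equal-initialization case of their Proposition 3.1, and the
cancellation in the last local step is their idea. We prove it by the
telescoping argument known in numerical analysis as Lady Windermere's
fan~\cite{hnw}. Controlling disagreement by the distance traveled since the
last synchronization is standard for local SGD; see~\cite{stich}
and~\cite[Lemma 3]{li}. Our contribution is to reduce the FedOC bound to these
two elementary devices.

Overlapping coverage is also exploited in~\cite{fedmes,qu,hhfl}, where clients
average the models of several ESs. Those analyses concern different
algorithms. In~\cite{relay}, Ji \textit{et al.} extend FedOC to cloud-free
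multi-hop relaying. That bound keeps the divergence of the previous round on
its right-hand side, and it does not reprove the theorem of~\cite{fedoc}. We
know of no other proof of that theorem.

Wang \textit{et al.}~\cite{fednova} show that unequal numbers of local steps
make FedAvg optimize a reweighted loss, an effect they call objective
inconsistency. Mixing that does not preserve the network average is known to
have a similar effect; see, e.g.,~\cite{thieu}. Section VI shows that the
neighbor averaging of FedOC is an instance.

\section{System Model}

\subsection{Federated Learning Basics}
Client $k$ holds a fraction $p_k$ of the data of a $C$-class problem and has
label distribution $P^{(k)}$. The global label distribution is
$P=\sum_kp_kP^{(k)}$. For a model $\w\in\mathbb{R}^d$ with predicted class
probabilities $f_i(\bm{x},\w)$ and a label distribution $Q$, put
\begin{equation}
F_i(\w)=-\mathbb{E}_{\bm{x}\mid y=i}\log f_i(\bm{x},\w),\qquad
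\ell_Q=\sum_{i=1}^CQ_iF_i,\qquad
g_{\max}(\w)=\max_i\|\nabla F_i(\w)\|.
\end{equation}
The global loss is $\ell=\ell_P$, and $\w^*$ is a minimizer of $\ell$. We have
restored the usual minus sign of the cross-entropy, which plays no role in
Theorem~\ref{thm}.

\subsection{Network Architecture}
Three cells form a chain, and the assignment of clients is fixed. As in the
analysis of~\cite{fedoc}, the ROC between cells 1 and 2 is assigned to cell 1,
and the other ROC to cell 3. The clients are thus partitioned into nonempty
sets $\K_1,\K_2,\K_3$, with weights and label distributions
\begin{equation}\label{eq:mix}
\pi_j=\sum_{k\in\K_j}p_k,\qquad
P^{(c_j)}=\sum_{k\in\K_j}\frac{p_k}{\pi_j}P^{(k)},\qquad
P=\sum_{j=1}^3\pi_jP^{(c_j)}.
\end{equation}
In subscripts we abbreviate $P^{(k)}$ to $k$ and $P^{(c_j)}$ to $c_j$.

\section{The FedOC Algorithm}

Round $r\ge1$ consists of $E\ge2$ local steps of size $\eta_r=1/(r(E-1))$.
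This is undefined at $r=0$, so training starts from a common model in round 1.
As in~\cite[Eq.~(10)]{fedoc}, the steps use exact gradients. One step on the
distribution $Q$ is the map
\[
T_{r,Q}\,\w=\w-\eta_r\nabla\ell_Q(\w),
\]
and $T^e_{r,Q}$ denotes its $e$-fold iterate. The clients of cell $j$ start
from the edge model $\w_r^{(j)}$. The average of their trained models is
\begin{equation}\label{eq:local}
\hw_{r+1}^{(j)}
=\sum_{k\in\K_j}\frac{p_k}{\pi_j}T_{r,k}^E\w_r^{(j)}
=\w_r^{(j)}-\eta_r\bar\Delta_r^{(j)},\qquad
\bar\Delta_r^{(j)}=\sum_{k\in\K_j}\frac{p_k}{\pi_j}
\sum_{e=0}^{E-1}\nabla\ell_k\bigl(T_{r,k}^e\w_r^{(j)}\bigr).
\end{equation}
Let $\w_r=\sum_j\pi_j\hw_r^{(j)}$. If $\kappa\mid r$, the CS resets every edge
model to $\w_r$, which is the cloud model $\w_r^{(f)}$ of~\cite{fedoc}.
Otherwise each ES averages over its own cell and the adjacent
ones~\cite[Eq.~(13)]{fedoc}:
\begin{equation}\label{eq:relay}
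\w_r^{(1)}=\frac{\pi_1\hw_r^{(1)}+\pi_2\hw_r^{(2)}}{\pi_1+\pi_2},\qquad
\w_r^{(2)}=\w_r,\qquad
\w_r^{(3)}=\frac{\pi_2\hw_r^{(2)}+\pi_3\hw_r^{(3)}}{\pi_2+\pi_3}.
\end{equation}

\section{Theoretical Results}

We keep the three assumptions of~\cite{fedoc}.

\begin{assumption}\label{a1}
The gradient $\nabla\ell$ is $\lambda$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
Each class gradient $\nabla F_i$ is $\lambda_i$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a3}
Every gradient computed by a client during FedOC has norm at most
$\Delta_{\max}$.
\end{assumption}

Put $a_{r,Q}=1+\eta_r\sum_iQ_i\lambda_i$. Assumption~\ref{a2} and the triangle
inequality give
\begin{equation}\label{eq:step}
\|T_{r,Q}\w-T_{r,Q}\w'\|\le a_{r,Q}\|\w-\w'\|,\qquad
\|T_{r,Q}\w-T_{r,Q'}\w\|\le\eta_r\|Q-Q'\|_1\,g_{\max}(\w).
\end{equation}
Our only lemma compares averaging models with pooling data.

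\begin{lemma}\label{lem}
Let $Q=\sum_mq_mQ^{(m)}$ be a convex combination of label distributions. Under
Assumption~\ref{a2}, for every $\w$,
\begin{equation}
\Bigl\|\sum_mq_mT_{r,Q^{(m)}}^E\w-T_{r,Q}^E\w\Bigr\|
\le\eta_r\sum_{e=0}^{E-2}\sum_mq_m\|Q^{(m)}-Q\|_1\,
a_{r,Q^{(m)}}^{E-1-e}\,g_{\max}(T_{r,Q}^e\w).
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

The lemma applies to both mixtures in~\eqref{eq:mix}: clients within a cell,
and cells within the network.

Fix a cloud round $R$, that is, a multiple of $\kappa$, with $s=R-\kappa\ge1$.
Define the reference models
\begin{equation}\label{eq:ref}
\bu_s=\w_s,\qquad
\bu_{r+1}=\sum_j\pi_jT_{r,c_j}^E\bu_r\quad(s\le r<R),\qquad
\bv_R=T_{R-1,P}^E\bu_{R-1}.
\end{equation}
Here $\bu_r$ is the cell-centralized model $\w_r^{(c)}$ of~\cite{fedoc}, which
is also synchronized with FedOC in round $s$ there. The model $\bv_R$ results
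from performing the last round on the pooled data. The constants
of~\cite[Eqs.~(23), (47)]{fedoc} are
\[
D_r^{(j)}=\sum_{k\in\K_j}p_ka_{r,k}^E,\qquad
D_r=\sum_jD_r^{(j)}\ge1,\qquad
H^{(j)}=\sum_{e=0}^{E-1}a_{R-1,c_j}^{E-1-e}\,g_{\max}(T_{R-1,P}^e\bu_{R-1}).
\]
Let $\beta_{\max},D_{\max},\bar\Delta_{\max}$ be any nonnegative numbers with
\begin{align}
\beta_{\max}&\ge\sum_j\sum_{k\in\K_j}p_k\|P^{(k)}-P^{(c_j)}\|_1\,
a_{r,k}^{E-1-e}\,g_{\max}(T_{r,c_j}^e\bu_r)
&&(s\le r<R,\ 0\le e\le E-2),\label{eq:beta}\\
D_{\max}&\ge2\pi_3D_r^{(1)}+2\pi_1D_r^{(3)}&&(s<r<R),\label{eq:D}\\
\bar\Delta_{\max}&\ge\|\bar\Delta_r^{(j)}\|&&(s\le r<R,\ 1\le j\le3).
\label{eq:Delta}
\end{align}
The constants of these names in~\cite{fedoc}, which are used there uniformly
over the rounds of the period, qualify. The right side of~\eqref{eq:beta} is
the sum over $j$ of~\cite[Eq.~(25)]{fedoc}. Condition~\eqref{eq:D} is one case
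of the requirement preceding~\cite[Eq.~(44)]{fedoc}, since the vectors
in~\cite[Eqs.~(27), (30)]{fedoc} have $1$-norms $2\pi_3$ and $2\pi_1$. The
symbol $\bar\Delta_{\max}$ is not explicitly defined in~\cite{fedoc}, where it
serves as the bound~\eqref{eq:Delta}. Assumption~\ref{a3} permits
$\bar\Delta_{\max}=E\Delta_{\max}$; see also Section~\ref{sec:E}.

The three-term bound is
\begin{equation}\label{eq:B}
B_R=
\underbrace{\frac{\sum_j\pi_jH^{(j)}\|P^{(c_j)}-P\|_1}{(R-1)(E-1)}}_{\ecell}
+\underbrace{\frac{\kappa\beta_{\max}\prod_{q=R-\kappa+1}^{R-1}D_q}
{R-\kappa}}_{\eintra}
+\underbrace{\frac{\kappa(\kappa-1)D_{\max}\bar\Delta_{\max}
\prod_{q=R-\kappa+2}^{R-1}D_q}{2(R-\kappa)(E-1)}}_{\einter},
\end{equation}
where empty products equal 1. Theorem 1 of~\cite{fedoc} asserts that
Assumptions~\ref{a1}--\ref{a3} imply
\begin{equation}\label{eq:printed}
\ell(\w_R)-\ell(\w^*)\le\frac\lambda2B_R.
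\end{equation}
Its statement has the index $R+1$ on the left, but its proof treats the cloud
model $\w_R$, and we follow the proof. That proof relies on two further
conditions.
\begin{itemize}
\item \textbf{C1:} $\bv_R=\w^*$. Just before~\cite[Eq.~(47)]{fedoc}, the
minimizer is assumed to be the final model of centralized training. That
equation quotes the one-round bound of~\cite{zhao} without its
initial-discrepancy term, which amounts to starting the last centralized round
at $\bu_{R-1}$.
\item \textbf{C2:} $\|\w_R-\w^*\|\le1$. In~\cite[Eq.~(35)]{fedoc}, the
smoothness inequality is used without the square on the distance. This is the
condition under which the square may be dropped.
\end{itemize}

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a3}, we have $\|\w_R-\bv_R\|\le B_R$ and
\begin{equation}\label{eq:main}
\ell(\w_R)-\ell(\w^*)\le\frac\lambda2\bigl(B_R+\|\bv_R-\w^*\|\bigr)^2.
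\end{equation}
If C1 and C2 hold, then so does~\eqref{eq:printed}.
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

Thus $B_R$ measures the price of distributing the training, while
$\|\bv_R-\w^*\|$ is the optimization error of the reference. If C1 holds and
$B_R\le1$, then C2 is automatic, and~\eqref{eq:main} improves $B_R$
in~\eqref{eq:printed} to $B_R^2$. Condition C1 is restrictive, however. When
$\eta_{R-1}\lambda<1$, the map $T_{R-1,P}$ is injective and fixes $\w^*$, so
C1 forces $\bu_{R-1}=\w^*$.

\section{Performance Evaluation on Exact Examples}

\subsection{Impact of $\kappa$ on the Limit of FedOC}
Write~\eqref{eq:relay} as $\w_r^{(l)}=\sum_jM_{lj}\hw_r^{(j)}$ with a
row-stochastic matrix $M$. With $\pi=(\pi_1,\pi_2,\pi_3)$, put
\[
\tilde\pi=\frac1\kappa\sum_{t=0}^{\kappa-1}\pi M^t,\qquad
\tilde\ell=\sum_j\tilde\pi_j\ell_{c_j}.
\]

\begin{proposition}\label{prop}
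Let Assumptions~\ref{a2} and~\ref{a3} hold for an infinite run. As
$s\to\infty$ through multiples of $\kappa$,
\begin{equation}\label{eq:period}
\w_{s+\kappa}=\w_s-\kappa E\eta_s\nabla\tilde\ell(\w_s)+O(s^{-2}),
\end{equation}
and $\nabla\tilde\ell(\w_s)\to0$.
\end{proposition}
\begin{proof}
The proof is in Appendix C.
\end{proof}

For $\kappa=1$ we have $\tilde\ell=\ell$. For $\kappa\ge2$ the middle cell is
always overweighted. Indeed, $M_{22}=\pi_2$, both $M_{12}$ and $M_{32}$ exceed
$\pi_2$, and every $\pi M^t$ has positive entries. Hence
$\pi_2<\tilde\pi_2<1$. For equal cells,
$(\pi M^{t+1})_2=\frac12-\frac16(\pi M^t)_2$, so
\begin{equation}\label{eq:equal}
\tfrac5{12}\le(\pi M^t)_2\le\tfrac12\qquad(t\ge1).
\end{equation}

In all the examples below, $d=1$ and $C=2$. Cell 2 holds only class 1, and the
other cells hold only class 2. We may therefore take $\beta_{\max}=0$.

\subsection{The Printed Bound Fails Without C1}\label{sec:C1}
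Let $\kappa\ge2$, $f_1=\sigma(w)=1/(1+\exp(-w))$ and $f_2=1-\sigma(w)$. Then
$|F_i'|\le1$ and $0<F_i''\le1/4$. So all three assumptions hold, with
$\Delta_{\max}=1$, and the constants in~\eqref{eq:B} can be taken bounded in
$R$. Thus $B_R=O(1/R)$. On the other hand,
\[
\ell'(w)=\sigma(w)-\pi_2,\qquad \tilde\ell'(w)=\sigma(w)-\tilde\pi_2.
\]
Hence $\sigma(w^*)=\pi_2$, whereas Proposition~\ref{prop} gives
$\sigma(w_R)\to\tilde\pi_2$ from every initial model. Consequently
\[
\ell(w_R)-\ell(w^*)\longrightarrow
\pi_2\log\frac{\pi_2}{\tilde\pi_2}
+(1-\pi_2)\log\frac{1-\pi_2}{1-\tilde\pi_2}>0.
\]
This refutes~\eqref{eq:printed} for any choice of constants bounded in $R$,
and with it the convergence to the optimum claimed in~\cite{fedoc}. The index
$R+1$ makes no difference, since $w_{R+1}-w_R\to0$. Nor does it help that
$w^*$ be the final model of centralized training from the same initial model,
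since both algorithms may be started at $w^*$. Finally, for equal cells,
\eqref{eq:equal} gives $\lim|w_R-w^*|\le\log2<1$, so the failure occurs even
though C2 holds for large $R$.

\subsection{The Printed Bound Fails Without C2}
Take equal cells, $\kappa=1$, $E=R=2$, $w_1=0$, and
\[
F_1(w)=(w-c)^2,\qquad F_2(w)=\tfrac12(w+c)^2,\qquad c>0.
\]
These are cross-entropy losses: let the feature equal the label $i$, and let
the model give that label probability $\exp(-F_i(w))$. The assumptions hold on
this finite run. We have $\ell(w)=\frac23(w^2+c^2)$, $\lambda=\frac43$ and
$v_2=w^*=0$, so C1 holds. The local steps for the two classes are
$w\mapsto2c-w$ and $w\mapsto-c$, which gives $w_2=-2c/3$. Also $H^{(2)}=8c$
and $H^{(1)}=H^{(3)}=6c$, so $B_2=56c/9$. Inequality~\eqref{eq:printed} now
reads $8c^2/27\le112c/27$, which is false for $c>14$.

\subsection{The Constant $\bar\Delta_{\max}$}\label{sec:E}
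The vector $\bar\Delta_r^{(j)}$ accumulates $E$ gradients, yet the text
preceding~\cite[Eq.~(44)]{fedoc} bounds its norm by $\Delta_{\max}$. The
estimate $\|\w_R-\bv_R\|\le B_R$ would be false with that value of
$\bar\Delta_{\max}$. To see this, take the example of Section~\ref{sec:C1}
with equal cells. All iterates in~\eqref{eq:ref} lie within $O(1/s)$ of $w_s$,
so $v_R=w_s-\kappa E\eta_s\ell'(w_s)+O(s^{-2})$. Moreover, $D_r\to1$, and the
least admissible $D_{\max}$ tends to $4/9$. With that choice,
\eqref{eq:B}, \eqref{eq:period} and~\eqref{eq:equal} give
\[
\lim\frac{w_R-v_R}{\eta_s}=\kappa E(\tilde\pi_2-\pi_2)
\ge\frac{(\kappa-1)E}{12},\qquad
\limsup\frac{B_R}{\eta_s}\le2E+\frac29\kappa(\kappa-1)\bar\Delta_{\max}.
\]
For $\kappa=37$ the estimate therefore requires $\bar\Delta_{\max}\ge E/296$,
although $\Delta_{\max}=1$ for every $E$. The first limit also shows that the
order $1/R$ of the estimate is attained.

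\section{Conclusion}
The three error terms of FedOC follow from one telescoping identity and the
convexity of a ball, once both algorithms are compared with the FedAvg map.
These terms bound the distance to a reference model. They give the published
loss bound under the two conditions implicit in its original proof, and
neither condition can be removed. In general the error of the reference must
be included, and for $\kappa\ge2$ the loss error need not vanish, because
neighbor averaging gives the middle cell too much weight.

\appendix

\subsection{Proof of Lemma~\ref{lem}}
Write $T=T_{r,Q}$, $T_m=T_{r,Q^{(m)}}$ and $\by_e=T^e\w$. Replacing $T_m$ by
$T$ one step at a time gives
\[
T_m^E\w-T^E\w=\sum_{e=0}^{E-1}
\Bigl[T_m^{E-1-e}(T_m\by_e)-T_m^{E-1-e}(T\by_e)\Bigr].
\]
By~\eqref{eq:step}, term $e$ has norm at most
$a_{r,Q^{(m)}}^{E-1-e}\,\eta_r\|Q^{(m)}-Q\|_1\,g_{\max}(\by_e)$. Average the
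identity with the weights $q_m$. The term $e=E-1$ cancels because
$\sum_mq_mT_m=T$, and the other terms give the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}
Let $\Phi_r=\sum_kp_kT_{r,k}^E$ be one round of FedAvg. By~\eqref{eq:step}, it
is $D_r$-Lipschitz. Throughout, $s\le r<R$.

\textit{1) The reference follows $\Phi_r$.} Apply Lemma~\ref{lem} at $\bu_r$
to the clients of cell $j$, and sum over $j$ with the weights $\pi_j$.
By~\eqref{eq:beta},
\begin{equation}\label{eq:d1}
\|\bu_{r+1}-\Phi_r\bu_r\|\le\eta_r(E-1)\beta_{\max}\le\beta_{\max}/s.
\end{equation}

\textit{2) FedOC follows $\Phi_r$.} Local training moves the model of a cell
by at most $\eta_s\bar\Delta_{\max}$ per round, by~\eqref{eq:local}
and~\eqref{eq:Delta}, and averaging never leaves a ball. So for $r>s$, all
$\hw_r^{(j)}$ and $\w_r^{(j)}$ lie in the ball about $\w_s$ of radius
$b_r=(r-s)\eta_s\bar\Delta_{\max}$. By~\eqref{eq:relay},
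\[
\w_r^{(1)}-\w_r=\pi_3\bigl(\w_r^{(1)}-\hw_r^{(3)}\bigr),\qquad
\w_r^{(2)}-\w_r=0,\qquad
\w_r^{(3)}-\w_r=\pi_1\bigl(\w_r^{(3)}-\hw_r^{(1)}\bigr).
\]
These differences therefore have norms at most $2\pi_3b_r$, $0$ and
$2\pi_1b_r$. The same bounds hold for $r=s$, when all edge models equal
$\w_s$. Hence, by~\eqref{eq:step} and~\eqref{eq:D},
\begin{equation}\label{eq:d2}
\|\w_{r+1}-\Phi_r\w_r\|
=\Bigl\|\sum_j\sum_{k\in\K_j}p_k
\bigl(T_{r,k}^E\w_r^{(j)}-T_{r,k}^E\w_r\bigr)\Bigr\|
\le\sum_jD_r^{(j)}\|\w_r^{(j)}-\w_r\|\le D_{\max}b_r.
\end{equation}

\textit{3) Comparison.} From~\eqref{eq:d1} and~\eqref{eq:d2},
\[
\|\w_{r+1}-\bu_{r+1}\|\le D_r\|\w_r-\bu_r\|+\beta_{\max}/s+D_{\max}b_r.
\]
Since $\w_s=\bu_s$, it follows that
\[
\|\w_R-\bu_R\|\le\sum_{r=s}^{R-1}
\Bigl(\frac{\beta_{\max}}s+D_{\max}b_r\Bigr)\prod_{q=r+1}^{R-1}D_q
\le\eintra+\einter,
\]
where we used $D_q\ge1$, $b_s=0$ and $\sum_r(r-s)=\kappa(\kappa-1)/2$.
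Lemma~\ref{lem}, applied at $\bu_{R-1}$ to $P=\sum_j\pi_jP^{(c_j)}$, gives
$\|\bu_R-\bv_R\|\le\ecell$. Thus $\|\w_R-\bv_R\|\le B_R$.

Finally, $\nabla\ell(\w^*)=0$ and Assumption~\ref{a1} give
$\ell(\w_R)-\ell(\w^*)\le\frac\lambda2\|\w_R-\w^*\|^2$. The triangle
inequality yields~\eqref{eq:main}. Under C1 and C2 we have
$\|\w_R-\w^*\|^2\le\|\w_R-\w^*\|\le B_R$, which
yields~\eqref{eq:printed}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop}}
Implied constants are independent of $s$. Unrolling~\eqref{eq:local}
and~\eqref{eq:relay} over one period gives
\[
\w_{s+\kappa}=\w_s-\sum_{r=s}^{s+\kappa-1}\eta_r
\sum_j(\pi M^{s+\kappa-1-r})_j\,\bar\Delta_r^{(j)}.
\]
Put $h_s=\kappa E\eta_s$. By Assumption~\ref{a3}, every local iterate of this
period lies within $h_s\Delta_{\max}$ of $\w_s$. Assumption~\ref{a2} then
gives $\bar\Delta_r^{(j)}=E\nabla\ell_{c_j}(\w_s)+O(1/s)$. Together with
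$\eta_r=\eta_s+O(s^{-2})$, this proves~\eqref{eq:period}.

The rest is a standard argument for gradient methods with errors
(cf.~\cite{bt}). Let $\gamma_s=\|\nabla\tilde\ell(\w_s)\|$. All clients start
round $s$ at $\w_s$, so $\gamma_s\le\Delta_{\max}$. Since $\nabla\tilde\ell$
is Lipschitz, \eqref{eq:period} gives
\[
\tilde\ell(\w_{s+\kappa})\le\tilde\ell(\w_s)-h_s\gamma_s^2+O(s^{-2}),\qquad
|\gamma_{s+\kappa}-\gamma_s|=O(h_s).
\]
As $\tilde\ell\ge0$, the first relation implies $\sum_sh_s\gamma_s^2<\infty$.
By the second, $|\gamma_{s+\kappa}^3-\gamma_s^3|=O(h_s\gamma_s^2+h_s^3)$,
which is summable. So $\gamma_s$ converges, and its limit is zero because
$\sum_sh_s=\infty$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{fedavg}
H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas,
``Communication-efficient learning of deep networks from decentralized data,''
in \textit{Proc. AISTATS}, 2017.

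\bibitem{hfl}
L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, ``Client-edge-cloud
hierarchical federated learning,'' in \textit{Proc. IEEE ICC}, 2020.

\bibitem{fedoc}
Y. Ji, Z. Chen, X. Zhong, Y. Ma, S. Zhang, and Y. Fang, ``FedOC: Multi-server
FL with overlapping client relays in wireless edge networks,''
arXiv:2509.19398, 2025.

\bibitem{zhao}
Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, ``Federated
learning with non-IID data,'' arXiv:1806.00582, 2018.

\bibitem{hnw}
E. Hairer, S. P. N{\o}rsett, and G. Wanner, \textit{Solving Ordinary
Differential Equations I: Nonstiff Problems}, 2nd ed. Springer, 1993.

\bibitem{stich}
S. U. Stich, ``Local SGD converges fast and communicates little,'' in
\textit{Proc. ICLR}, 2019.

\bibitem{li}
X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, ``On the convergence of
FedAvg on non-IID data,'' in \textit{Proc. ICLR}, 2020, arXiv:1907.02189.

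\bibitem{fedmes}
D.-J. Han, M. Choi, J. Park, and J. Moon, ``FedMes: Speeding up federated
learning with multiple edge servers,'' \textit{IEEE J. Sel. Areas Commun.},
vol. 39, no. 12, 2021.

\bibitem{qu}
Z. Qu \textit{et al.}, ``On the convergence of multi-server federated learning
with overlapping area,'' arXiv:2208.07893, 2022.

\bibitem{hhfl}
H. Liu, J. Xue, J. Xu, Y. Liu, and Z. Lu, ``Hybrid hierarchical federated
learning over 5G/NextG wireless networking,'' arXiv:2604.09680, 2026.

\bibitem{relay}
Y. Ji, Z. Chen, X. Zhong, Y. Ma, S. Zhang, and Y. Fang, ``Multi-server FL with
overlapping clients: A latency-aware relay framework,'' arXiv:2512.00025,
2025.

\bibitem{fednova}
J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, ``Tackling the objective
inconsistency problem in heterogeneous federated optimization,'' in
\textit{Proc. NeurIPS}, 2020, arXiv:2007.07481.

\bibitem{thieu}
N. V. Thieu, T. T. Nguyen, O. Aouedi, V. N. Ha, and S. Chatzinotas,
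``Resilient decentralized wireless federated learning via gradient tracking
with AdamW,'' arXiv:2608.25535, 2026.

\bibitem{bt}
D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient
methods with errors,'' \textit{SIAM J. Optim.}, vol. 10, no. 3, pp. 627--642,
2000.

\end{thebibliography}
\end{document}
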